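# A Short Convergence Proof for Corrected Node-Based Algorithms for Coded Wireless Multicast

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xi and Yeh state that their node-based algorithms for power control, network coding and congestion control converge to an optimum from every loop-free initial point of finite cost, in any update order. We show that this statement is false as printed, and give a short proof of a corrected one. The correction smooths the coding norm by an arbitrarily small ε > 0, replaces the scaling matrices, and removes blocking at sources. Blocks of variables are updated one at a time, with current marginal costs, in any order that visits each infinitely often. Flows, admitted rates and powers then converge to the unique optimum of the smoothed problem. Routing fractions converge wherever the limiting traffic is positive, and can oscillate elsewhere. If ε is halved according to a network-wide test, the cost converges to the optimal value of the original problem.**

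## I. Introduction

Gallager [1] showed that a network can minimize a convex routing cost by letting each node adjust its forwarding fractions. Bertsekas, Gafni and Gallager [2] added second-derivative scaling. Xi and Yeh extended the method to wireless unicast with power control [3] and to coded wireless multicast [4]. The main result of [4], its Theorem 2, asserts that all control variables converge to an optimum in any update order. No proof is given there. The closest analysis is that of [3], which rests on upper bounds for Hessian matrices in the control variables. Arbitrary update orders are classical for convex coordinate relaxation [5], but the cost here is not convex in the forwarding fractions.

Theorem 2 of [4] cannot be proved as printed. Section V shows that its algorithms can cycle between two nonoptimal points. It also shows that, for its objective, every method that changes one block at a time without raising the cost can stall. These examples concern the statement in [4]; we make no claim about later versions.

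We therefore prove a corrected theorem. It keeps general convex costs, arbitrary loop-free starts, arbitrary update orders and the gradient projection form of all four algorithms. It uses a slightly smoothed norm, new explicit scaling matrices and no blocking at sources. It does not assert convergence of forwarding fractions at nodes whose limiting traffic is zero, since a third example shows that this can fail. A corollary recovers the optimal cost of the unsmoothed problem by letting the smoothing vanish.

Two observations keep the proof short. First, flows are *affine* in the routing vector of one node, so descent needs only one scalar second derivative per algorithm. Second, it suffices to study one limit point, chosen to minimize the sum of the nodes' marginal costs. Near that point, every update lands exactly on an optimal face of a fixed linear function. Errors therefore cannot accumulate, however long a node waits for its turn.

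Several ingredients are borrowed. Blocked sets and the marginal cost identity come from [1], and logarithmic power variables from [6]. Theorem 1 below refines the sufficiency argument of [3]. The decrease of marginal costs is the policy improvement principle [7], and identification of exposed faces by projection methods is studied in [8]. Everything we use is proved below.

## II. Problem Formulation

The network is a directed graph $(\mathcal N,\mathcal E)$, and $\mathcal O_i$ is the set of next hops of node $i$. A node with outgoing links has total power $P_i=e^{\bar S_i\gamma_i}$, where $\bar S_i>0$ and $\gamma_i\le1$. It assigns the fraction $\eta_{ij}$ of this power to link $(i,j)$. With noise powers $N_j>0$ and gains $G_{ij}\ge0$, positive on links,

$$SINR_{ij}=\frac{G_{ij}P_i\eta_{ij}}{IN_{ij}},\qquad IN_{ij}=G_{ij}P_i\sum_{l\ne j}\eta_{il}+\sum_{l\ne i}G_{lj}P_l+N_j. \tag{1}$$

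Let $\bar\xi$ be an upper bound on all feasible SINRs.

The link capacity is $C(SINR_{ij})$. The function $C$ is strictly increasing and twice continuously differentiable on $(0,\infty)$, and satisfies $\xi C''(\xi)+C'(\xi)\le0$. This condition of [4] forces $C(0^+)=-\infty$. We therefore allow negative values, as for the logarithmic capacities in [3].

Session $m$ has source $s(m)$, receivers $\mathcal W(m)$ and demand $R_m>0$. It rejects a rate $F_m\in[0,R_m]$, and sends a flow $f(w;m)\ge0$ of value $R_m-F_m$ to each receiver $w$. By convention, this *sub-session* omits links into $s(m)$, links out of $w$, and nodes that then cannot reach $w$. Its remaining nodes other than $s(m)$ and $w$ are *intermediate*.

For $n\ge2$ and $\varepsilon\ge0$, put

$$\rho(f)=\Big(\varepsilon^n+\sum_w(f_w+\varepsilon)^n\Big)^{1/n},\qquad F_{ij}=\sum_m\rho\big((f_{ij}(w;m))_{w\in\mathcal W(m)}\big).$$

The problem is to minimize

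$$J_\varepsilon=\sum_mD_m(F_m)+\sum_{(i,j)\in\mathcal E}D_{ij}\big(C(SINR_{ij}),F_{ij}\big). \tag{2}$$

The case $\varepsilon=0$ is problem (8) of [4].

Each $D_m$ is increasing, convex and twice continuously differentiable. Each $D_{ij}:\mathbb R\times[0,\infty)\to(-\infty,+\infty]$ is continuous, jointly convex, decreasing in capacity and increasing in flow. Where finite, it is strictly monotone in each argument and twice continuously differentiable. After adding constants, all costs are nonnegative on the feasible range. Zero SINR has infinite cost.

Until Section IV-E, we fix $\varepsilon>0$ and write $J=J_\varepsilon$. Differentiation shows that $\rho$ has positive partial derivatives and that

$$|\nabla\rho|\le1,\qquad \nabla^2\rho\preceq\frac{n-1}{\varepsilon}I. \tag{3}$$

Moreover, $\rho$ is strictly convex, by the equality case of Minkowski's inequality: distinct vectors $(\varepsilon,f+\varepsilon\mathbf 1)$ are never proportional.

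Let $u_{ij}=-\ln SINR_{ij}$ and $d_{ij}(u,F)=D_{ij}(C(e^{-u}),F)$. The condition on $C$ says that $C(e^{-u})$ is concave. Hence $d_{ij}$ is convex, and strictly increasing in each argument where finite. By (1), $u_{ij}$ is the logarithm of a sum of exponentials of affine functions of $(\ln\eta,\gamma)$. Thus (1) and (2) define $J$ as a convex function of

$$z=\big(f,\ (F_m),\ \ln\eta,\ \gamma\big),$$

even without the constraints $\sum_j\eta_{ij}=1$.

## III. Control Variables and Optimality Conditions

We suppress sub-session indices where possible. An intermediate node with incoming traffic $t_i$ sends $f_{ij}=t_i\phi_{ij}$, where $\phi_i$ is a probability vector. At a source, $f_{sj}(w)=R_m\phi_{sj}(w)$ and $F_m=R_m\phi_m$. These source variables are nonnegative and satisfy $\phi_m+\sum_j\phi_{sj}(w)=1$ for every $w$.

A link is *used* if $\phi_{ij}>0$. A *configuration* is a feasible $x=(\phi,\eta,\gamma)$ in which no sub-session has a loop of used links. At a configuration of finite cost, define link prices and marginal costs by

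$$p_{ij}=\frac{\partial J}{\partial f_{ij}},\qquad \delta_{ij}=p_{ij}+V_j,\qquad V_w=0,\qquad V_i=\sum_j\phi_{ij}\delta_{ij}, \tag{4}$$

where the last equation is for intermediate $i$. All prices are positive, because $F_{ij}>0$ and $\rho$ has positive partial derivatives.

The variables form blocks $x_b$ with polyhedral feasible sets $X_b$:

| Block | $x_b$ | Indicator $\delta_b$ | Weight $t_b$ |
|---|---|---|---|
| CR, one per session | $(\phi_m,(\phi_{sj}(w)))$ | $(D_m',(\delta_{sj}(w)))$ | $R_m$ |
| RT, one per sub-session and intermediate node | $\phi_i$ | $(\delta_{ij})_j$ | $t_i$ |
| PA, one per transmitter | $\eta_i$ | $\nabla_{\eta_i}J$ | $1$ |
| PC | $\gamma$ | $\nabla_\gamma J$ | $1$ |

CR and RT are *routing blocks*, and PA and PC are *power blocks*. Splitting $\gamma$ into one block per node changes nothing below. Block $b$ is *stationary* at $x$ if $x_b$ minimizes $\langle\delta_b(x),\cdot\rangle$ over $X_b$.

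*Theorem 1:* Let $\varepsilon>0$. Let $x$ be a configuration and $y$ any feasible point, possibly with loops, both of finite cost. Suppose that

- $\langle\delta_b(x),y_b-x_b\rangle\ge0$ for every routing block, and
- every power block is stationary at $x$ or has $y_b=x_b$.

Then $J(y)\ge J(x)$, with equality only if $z(y)=z(x)$. In particular, if all blocks are stationary at $x$, then $z(x)$ is the unique optimum.

*Proof:* Mark the variables of $y$ with tildes, and evaluate all derivatives at $x$. For each sub-session, (4) and flow conservation give

$$\sum_{i,j}p_{ij}\tilde f_{ij}=R_m\sum_j\tilde\phi_{sj}\delta_{sj}+\sum_{i\ne s,w}\tilde t_i\Big(\sum_j\tilde\phi_{ij}\delta_{ij}-V_i\Big).$$

Subtract the same identity for $x$, sum over sub-sessions, and add the overflow and power terms:

$$\begin{aligned}\langle\nabla J,z(y)-z(x)\rangle={}&\sum_{b\text{ routing}}\tilde t_b\langle\delta_b,y_b-x_b\rangle\\&+\sum_i\sum_j\frac{\partial J}{\partial\eta_{ij}}\eta_{ij}\ln\frac{\tilde\eta_{ij}}{\eta_{ij}}+\sum_i\frac{\partial J}{\partial\gamma_i}(\tilde\gamma_i-\gamma_i).\end{aligned}\tag{5}$$

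The routing terms are nonnegative. So is each $\gamma_i$ term, because stationarity over a box holds coordinatewise.

By (1), scaling up $\eta_i$ raises the SINRs of node $i$ and affects no others. Hence $\mu_i=-\sum_j\eta_{ij}\,\partial J/\partial\eta_{ij}>0$. If $\eta_i$ is stationary, then $\nabla_{\eta_i}J=-\mu_i\mathbf 1$, since all $\eta_{ij}>0$. Its term in (5) is then $\mu_i\sum_j\eta_{ij}\ln(\eta_{ij}/\tilde\eta_{ij})$, which is positive unless $\tilde\eta_i=\eta_i$. Convexity now gives $J(y)\ge J(x)$.

Suppose equality holds. Then all these terms vanish, so $\tilde\eta=\eta$, and $J$ is constant on the segment from $z(x)$ to $z(y)$. Since $d_{ij}$ is convex and strictly increasing, every $F_{ij}$ and every $u_{ij}$ is affine on this segment. Strict convexity of $\rho$ gives equal flows, and hence equal rejected rates.

Each $\ln IN_{ij}$ is also affine on the segment. Its second derivative is a weighted variance of the logarithmic slopes of its summands, and the noise has slope zero. So all its summands are constant. If $\tilde\gamma_i\ne\gamma_i$, then $P_i$ occurs in no interference term. In that case $\partial J/\partial\gamma_i<0$, which contradicts the vanishing of its term in (5). ∎

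## IV. Distributed Algorithms and Their Convergence

Iteration $k$ selects one block $b$ and replaces $x_b^k$ by $x_b^{k+1}=x_b^k+\Delta^k$, where

$$\Delta^k\in\arg\min\Big\{\langle\delta_b(x^k),\Delta\rangle+\tfrac12\Delta'M^k\Delta\ :\ x_b^k+\Delta\in X^k\Big\}. \tag{6}$$

For RT, $X^k$ is the face of $X_b$ on which the blocked coordinates, defined below, vanish. For all other blocks, $X^k=X_b$.

This is the scaled gradient projection of [4]. Its power indicators differ from ours by positive factors and, for PA, by a multiple of $\mathbf 1$, which has no effect on a simplex. We take any symmetric matrices satisfying

$$t_bL_bI\preceq M^k\preceq\Lambda I, \tag{7}$$

where $\Lambda$ is a constant and $L_b$ is given below. For example, $M^k=t_bL_bI$ is allowed, and needs only local traffic and constants fixed at the start.

Let $D^0=J(x^0)<\infty$. The sets

$$\{(u,F):u\ge-\ln\bar\xi,\ F\ge0,\ d_{ij}(u,F)\le D^0\}$$

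are compact, because a strictly increasing convex function tends to infinity. On these sets, let $A$ bound the first and second partial derivatives of the $d_{ij}$, and let $K$ bound $2+2\cosh u$. Take $A$ large enough to bound every $D_m''$ as well.

Let $h(\theta)$, for $0\le\theta\le1$, be the cost after the partial step $\theta\Delta$. We choose $L_b$ so that

$$h''(\theta)\le L_bt_b^2|\Delta|^2\quad\text{whenever }h(\theta)\le D^0. \tag{8}$$

### A. Congestion Control and Routing (CR, RT)

A used link $(j,l)$ is *improper* if $V_l\ge V_j$. At an intermediate node $i$, a next hop $j$ is *blocked* if $\phi_{ij}=0$ and either $V_j\ge V_i$ or some path of used links from $j$ contains an improper link [1], [2].

No used path leads from an unblocked $j$ back to $i$. If $(i,j)$ is used, this follows from loop-freedom. Otherwise $V_j<V_i$, and $V$ decreases along every used path from $j$. At a source no blocking is needed, since no link of its sub-sessions enters it.

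A routing step therefore preserves loop-freedom and leaves $t_b$ unchanged. It changes each affected sub-session flow by exactly

$$t_b\sum_j\Delta_jq^j, \tag{9}$$

where $q^j$ is the unit flow that takes $(i,j)$ and then follows the current routing.

The entries of $q^j$ lie in $[0,1]$ and sum to at most $|\mathcal N|$, so $|q^j|^2\le|\mathcal N|$. The chain rule, (3) and the Cauchy–Schwarz inequality give (8) with

$$L_b=A\Big(1+\frac{n-1}{\varepsilon}\Big)|\mathcal O_i||\mathcal N|.$$

### B. Power Allocation (PA)

On the simplex, $u_{ij}=\ln(a_j-\eta_{ij})-\ln\eta_{ij}$, where $a_j>1$ does not depend on $\eta_i$. Hence $|u_{ij}'|=(2+2\cosh u_{ij})/a_j\le K$ and $u_{ij}''\le(u_{ij}')^2$. Links of other nodes are unaffected, so (8) holds with

$$L_b=2AK^2.$$

### C. Power Control (PC)

Let $\bar S=\max_i\bar S_i$. Along the step, $u_{ij}$ is the logarithm of a sum of exponentials whose exponents have slopes at most $2\bar S|\Delta|$ in absolute value. The quantity $(u_{ij}')^2+u_{ij}''$ is a weighted mean of the squared slopes, and $u_{ij}''\ge0$. So (8) holds with

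$$L_b=4A|\mathcal E|\bar S^2.$$

### D. Convergence

*Theorem 2:* Let $\varepsilon>0$, and let $x^0$ be any configuration with $J_\varepsilon(x^0)<\infty$. Run (6) with matrices satisfying (7), in any order that updates each block infinitely often. Then $z(x^k)$ converges to the unique optimum of (2).

In particular, $\eta^k$, $\gamma^k$ and all source variables converge, and so does $\phi_i^k(w;m)$ whenever the optimal $t_i(w;m)$ is positive. At every limit point of $(x^k)$, all blocks are stationary.

*Proof:* The optimality condition for (6) says that

$$x_b^{k+1}\ \text{ minimizes }\ \langle\delta_b(x^k)+M^k\Delta^k,\ \cdot\,\rangle\ \text{ over }X^k. \tag{10}$$

Comparing with $x_b^k$ gives

$$g_k:=-\langle\delta_b(x^k),\Delta^k\rangle\ \ge\ (\Delta^k)'M^k\Delta^k\ \ge\ |M^k\Delta^k|^2/\Lambda. \tag{11}$$

*Step 1: Descent.* Put $c=L_bt_b^2|\Delta^k|^2$. If $c=0$, the cost is unchanged. Otherwise, (7) and (11) give $h'(0)=-t_bg_k\le-c<0$. On the maximal initial interval where $h\le h(0)$, (8) gives $h(\theta)\le h(0)-c\theta+c\theta^2/2$. By continuity, that interval is all of $[0,1]$. Thus, by induction on $k$,

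$$J(x^{k+1})\le J(x^k)-\tfrac12L_bt_b^2|\Delta^k|^2. \tag{12}$$

The configurations with $J\le D^0$ form a compact set. Indeed, their link powers are bounded away from zero, and a limit of loop-free routings is loop-free. The quantities $z$, $p$, $V$ and $\delta$ are continuous on this set.

By (12), all limit points have the same cost, and $t_b\Delta^k\to0$. By (9), $z^{k+1}-z^k\to0$, and hence $p^{k+1}-p^k\to0$.

*Step 2: Choice of a limit point.* Let $W$ be the sum of $V_i(w;m)$ over all sub-sessions and intermediate nodes. By (4), $V_l$ is the expected total price of a path from $l$ drawn according to $\phi$.

With prices frozen, an RT step at $i$ lowers $V_l$ by $g_k$ times the probability that this path visits $i$. That probability is one for $l=i$. The other steps affect $V$ only through prices. Along those steps $g_k\to0$, since their weights $t_b$ are positive constants. In all cases,

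$$W^{k+1}\le W^k-g_k+o(1). \tag{13}$$

Choose a limit point $x^*$ with $W(x^*)=\liminf W^k$, and mark its quantities with stars. Write $\sigma=(z,V)$, and note that every $\delta_b$ is a continuous function of $\sigma$. Define

$$\ell_b(v)=\langle\delta_b^*,v-x_b^*\rangle.$$

Only finitely many sets occur as $X^k$, so the minima $\min_{X^k}\ell_b$ take finitely many values. Choose $\beta>0$ so that none of the nonzero values lies in $[-2\beta,2\beta]$.

*Step 3: Updates near $\sigma^*$ are exact.* We claim that there are $r>0$ and $k_0$ such that, if $k\ge k_0$ and $|\sigma^k-\sigma^*|\le r$, the updated block satisfies

$$\ell_b(x_b^{k+1})=\min_{X^k}\ell_b,\qquad|\ell_b(x_b^{k+1})-\ell_b(x_b^k)|\le\beta. \tag{14}$$

Otherwise (14) fails along a subsequence on which $\sigma^k\to\sigma^*$ and both $b$ and $X^k=X$ are fixed. On this subsequence $W^k\to W^*$, so (13) and the choice of $x^*$ force $g_k\to0$. Since $\Delta^k$ is bounded, $\langle\delta_b^*,\Delta^k\rangle\to0$. This gives the second part of (14).

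By (11), the vector in (10) tends to $\delta_b^*$. A vertex of a polytope that is not optimal for $\delta_b^*$ is not optimal for nearby vectors either. So $x_b^{k+1}$, being a convex combination of vertices optimal in (10), eventually minimizes $\ell_b$. For the unbounded set $\{\gamma\le\mathbf1\}$, (10) forces $\delta_b^*\le0$, and eventually $\gamma_i^{k+1}=1$ wherever $\delta_b^*$ is negative. The conclusion is the same, and the claim follows.

Call $k\ge k_0$ a *starting time* if $|\sigma^k-\sigma^*|\le r$ and $|\ell_b(x_b^k)|\le\beta$ for all $b$. From a starting time until $\sigma$ first leaves this ball, (14) and the choice of $\beta$ show inductively that every update ends with

$$\ell_b(x_b^{k+1})=\min_{X^k}\ell_b=0. \tag{15}$$

This includes the update that leaves the ball.

*Step 4: $\sigma^k\to\sigma^*$.* Suppose not, and decrease $r$ so that $\sigma^k$ is outside the ball infinitely often. Take starting times $k_\nu\to\infty$ with $x^{k_\nu}\to x^*$, and let $l_\nu$ be the first later time outside the ball. After passing to a subsequence, $x^{l_\nu}\to y$, and the set of blocks updated in $[k_\nu,l_\nu)$ does not depend on $\nu$. Note that $|\sigma(y)-\sigma^*|\ge r$.

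A block outside that set has $y_b=x_b^*$. By (15), a block inside it has $\ell_b(y_b)=0$ and, if it is a power block, is stationary at $x^*$. Since $J(y)=J(x^*)$, Theorem 1 gives $z(y)=z^*$. In particular, $y$ has prices $p^*$.

For RT blocks, the equations $\ell_b(y_b)=0$ read

$$V_i^*=\sum_j\phi_{ij}(y)\,(p_{ij}^*+V_j^*).$$

This is the recursion that determines $V(y)$, as $y$ is loop-free. Hence $\sigma(y)=\sigma^*$, a contradiction.

*Step 5: Optimality.* Now (15) holds at all sufficiently late iterations. Since every block is updated infinitely often, all CR, PA and PC blocks are stationary at $x^*$.

After each RT block has had one such update, (15) shows that every used link out of an intermediate node satisfies $V_i^*=p_{ij}^*+V_j^*>V_j^*$. As $V^k\to V^*$, eventually no link is improper.

Suppose that $\delta_{ij}^*<V_i^*$ for some next hop $j$ of an intermediate node $i$. Then $V_j^*<V_i^*$, so $j$ is eventually unblocked. A late update at $i$ then has $\min_{X^k}\ell_b<0$, contrary to (15). Thus all blocks are stationary at $x^*$, and Theorem 1 shows that $z^*$ is the unique optimum.

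Every other limit point $y$ has the same indicators and satisfies $\ell_b(y_b)=0$, so its blocks are stationary too. Finally, $\phi_{ij}=f_{ij}/t_i$ converges wherever $t_i^*>0$. ∎

### E. The Unsmoothed Problem

Define the residual $e(x)$ as the largest of the following quantities:

- $\max_{v\in X_b}\langle\delta_b,x_b-v\rangle$, for routing blocks;
- the differences between entries of $\delta_b$, for PA blocks;
- $\partial J_\varepsilon/\partial\gamma_i$ and $-(1-\gamma_i)\,\partial J_\varepsilon/\partial\gamma_i$, for transmitters $i$.

The residual is continuous, and vanishes when all blocks are stationary. Each node can check its own part, but the test below requires network-wide agreement.

*Corollary 1:* Let $x^0$ be a configuration with $J_0(x^0)<\infty$. Choose $\varepsilon>0$ small enough that $D^0=J_\varepsilon(x^0)<\infty$. Run (6), updating each block infinitely often, and halve $\varepsilon$ after any iteration that ends with $e(x)\le\varepsilon$. Impose (7) for the current $\varepsilon$, allowing $\Lambda$ to depend on $\varepsilon$. Then $J_0(x^k)\to\min J_0$, and every limit point solves problem (8) of [4].

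*Proof:* Since $J_\varepsilon$ is nondecreasing in $\varepsilon$, the numbers $a_k=J_{\varepsilon_k}(x^k)$ are nonincreasing and satisfy $a_k\ge J_0(x^k)$. The iterates therefore stay in the compact set of configurations with $J_0\le D^0$. If $\varepsilon$ were eventually constant, Theorem 2 would give $e(x^k)\to0$ and trigger another halving. So $\varepsilon_k\to0$.

Fix a feasible $y$ with $J_0(y)<\infty$, and consider (5) just before a halving. Each routing term is at least $-\tilde t_b\varepsilon$, and each $\gamma_i$ term is at least $-(2-\tilde\gamma_i)\varepsilon$. The entries of $\nabla_{\eta_i}J_\varepsilon$ lie within $\varepsilon$ of $-\mu_i<0$. Hence the $\eta_i$ term is at least $-\varepsilon\sum_j\eta_{ij}|\ln(\tilde\eta_{ij}/\eta_{ij})|$.

Convexity gives $J_\varepsilon(x)\le J_\varepsilon(y)+O(\varepsilon)$ at these times, uniformly over the compact set. Therefore $\lim a_k\le J_0(y)$. Since $y$ was arbitrary and $J_0$ is continuous, both claims follow. ∎

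## V. Counterexamples

In each example, $C(\xi)=c_0+\ln\xi$ for any constant $c_0$, and each link cost is $e^{-C}$ plus a function of $F$. Routing and power updates are then independent. We start the powers at their optimum, where PA and PC leave them.

### A. The Printed Algorithm Cycles

Take $\varepsilon=0$, $n=2$ and the links

$$s\to a\to c,\qquad s\to b\to c,\qquad c\to w_1,\qquad c\to w_2.$$

One session has demand $R_m=7$ and receivers $w_1,w_2$. Let

$$D_{ij}=e^{-C}+20F+\tfrac12F^2,\qquad D_m=125F+\tfrac12F^2.$$

Only the source has a routing choice. Admit all traffic, and split it between $(a,b)$ as $(4,3)$ for $w_1$ and $(3,4)$ for $w_2$.

Each of the first four links has $F=5$ and $\partial D_{ij}/\partial F=25$. For $w_1$, the prices are $20$ on each link through $a$, $15$ on each link through $b$, and $27$ on $(c,w_1)$. The source indicators are therefore $(67,57)$ for $w_1$ and, by symmetry, $(57,67)$ for $w_2$. All four source fractions are positive, and marginal costs strictly decrease along used links, so nothing is blocked.

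The matrix in [4, Sec. IV-A] has routing entries

$$\frac{R_m}{2}|\mathcal W|\big(A_{sj}+|\mathcal{AN}_s|\,h_jA\big)=\frac72\cdot2\cdot(1+2\cdot2\cdot1)=35.$$

Here the second-derivative bounds equal one, there are two available next hops, and each is two hops from the receiver.

Consider the step that keeps $\phi_m=0$ and changes the two routing vectors by $(-\frac17,\frac17)$ and $(\frac17,-\frac17)$. All four routing entries of $\delta+M\Delta$ equal $62$, and the overflow entry is $125\ge62+62$. So (10) holds, and this step is the unique projection step.

The step exchanges the two splits, and the next CR step exchanges them back. Neither point is optimal, since equal splits give $F=7/\sqrt2<5$. Both conclusions of Theorem 2 of [4] fail. The printed matrices omit the curvature of the norm.

### B. Without Smoothing, Block Descent Can Stall

Take $\varepsilon=0$, $n=2$, one session with $R_m=1$ and $D_m=12F$, and the links

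$$s\to b,\qquad b\to a,\qquad b\to w_1,\qquad b\to w_2,\qquad a\to w_1,\qquad a\to w_2.$$

The flow cost is $5F$ on links out of $b$, and $F$ on the others. Admit everything, and send both sub-sessions directly from $b$ to their receivers. The total flow cost is $10+\sqrt2$.

Rejecting traffic raises the cost, since $12>10+\sqrt2$. Diverting an amount $\theta$ of one sub-session through $a$ raises it by $\theta$. Yet diverting both completely gives $2+6\sqrt2<10+\sqrt2$. Thus no method that changes one block at a time and never increases $J_0$ can leave these nonoptimal flows.

### C. Fractions at an Idle Node Can Oscillate

Take $0<\varepsilon<1/6$ and the links

$$s_1\to a\to w,\qquad s_2\to b\to w,\qquad s_3\to w,\qquad v\to a,\qquad v\to b.$$

Three sessions of unit demand go from $s_1,s_2,s_3$ to $w$. All flow and overflow costs are $F^2$. Use $M^k=\Lambda I$ with $\Lambda$ large, which satisfies (7).

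Each of the admitted rates $r_1,r_2$ enters the cost through

$$H(r)=2\big(\rho(r)+2\rho(0)\big)^2+(1-r)^2.$$

Since $H'(0)\le12\varepsilon-2<0<H'(1)$, the minimizer $r^*$ is interior. CR acts as $r\mapsto r-H'(r)/(2\Lambda)$, a strictly increasing map when $2\Lambda>\max H''$. Started at zero, both rates increase strictly toward $r^*$ and never reach it.

For session 3, $\delta_{va}-\delta_{vb}$ has the sign of $r_1-r_2$, and the cheaper neighbor is unblocked. Node $v$ carries no traffic, so its updates leave prices unchanged. Finitely many consecutive updates therefore put all its weight on the cheaper neighbor.

Update session 1 until $r_1>r_2$, and then $v$ until $\phi_{vb}=1$. Next update session 2 until $r_2>r_1$, and then $v$ until $\phi_{va}=1$. Update every remaining block once, and repeat. Every block is updated infinitely often, but $\phi_v$ does not converge.

## VI. Conclusion

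The convergence theorem of [4] fails as printed. With a smoothed norm, the matrices (7) and no blocking at sources, flows and powers converge to the smoothed optimum. This holds from every loop-free start of finite cost, under every sequential order that updates each block infinitely often. Decreasing the smoothing by a residual test recovers the original optimal cost. The proof uses one convexity comparison, a one-dimensional descent estimate and a first-exit argument at a single limit point.
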